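# Rewarding Delayed Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus, Boutilier and Grove attach rewards to formulas of past temporal logic, and solve the resulting decision process by expanding it into an MDP. A formula that refers to the state exactly $k$ steps ago can make this expansion grow like $2^k$. Even roughly optimal behavior can then require exponentially many memory states. We ask whether *finding* good behavior must be similarly expensive.

We answer this question for every communicating domain. Fix the domain, the shape of the reward formulas, and an additive tolerance on the normalized value. Let the delays and the discount factor be given in binary. If at each state all actions have the same possible outcomes, differing only in their probabilities, then a near-optimal controller can be computed in polynomial time, whatever the formulas. If some action rules out even one outcome that another allows, then there is a single formula for which approximating the optimal value is NEXPTIME-hard.

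## 1 Introduction

An agent is often judged by how its present conduct relates to earlier events. Bacchus, Boutilier and Grove [BBG96] express such objectives by assigning rewards to formulas of past linear temporal logic (PLTL). They recover a Markov decision process (MDP) by labeling each state with the history that the formulas need. Later work represents these labels symbolically [BBG97], generates them on demand [TGS+06], or obtains them from automata [BDP18, TKVM22].

The example of an exponential expansion in [BBG96] is $\ominus^k P$, "$P$ held exactly $k$ steps ago." Its cost comes entirely from a numerical constant. A designer who changes a delay from 20 to 2000 has not made the objective logically more complex, yet the expansion grows from about $2^{20}$ states to about $2^{2000}$. Has the planning problem become harder?

We show that the answer depends on one property of the dynamics. Say that the agent has a *veto* if, at some state, one action makes impossible an outcome that another action allows. Consider a fixed communicating domain, with the delays and the discount factor as input.

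- Without a veto, planning to within a fixed additive error in normalized value takes time polynomial in the *number of digits* of the input. This holds for every fixed list of PLTL formulas, with delays nested arbitrarily among the other operators. The expansion can be doubly exponential in the same quantity.
- With a veto, the same task is NEXPTIME-hard for one fixed formula.

The separation needs no complexity-theoretic assumption. Moreover, every communicating domain loses its vetoes if, with any positive probability, a random action replaces the chosen one. The constants in our algorithm are very large, so the result identifies the source of the difficulty and does not supply a practical planner.

Exact delays are a familiar source of hardness in real-time logics, where they copy one row of a computation to the next [AFH96]. Our lower bound uses that idea, together with a tiling theorem of Gottesman and Irani [GI13]. The algorithm borrows three ideas:

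- averaging over shifted pieces of a large instance [Bak94], which has been applied to periodically specified optimization problems [MHSR98];
- partitioning by random priorities [CKR05];
- the structure of counter-free automata, which Sin'ya and Yuyama [SY25] use to approximate star-free properties of uniformly random words by prefix and suffix tests.

In our setting the word is controlled, the formula reads it at several distant places at once, and all the pieces must be realized along one causal trajectory. We know of no earlier approximation guarantee of this kind for temporal rewards. Work on delayed observations and actions [KE03] treats a different problem, since our agent always sees the current state.

In Section 2 we define the planning problem. In Section 3 we encode behaviors that need exponential memory, and behaviors that are hard to plan. In Section 4 we present the algorithm. It solves a bounded number of decision problems of bounded size and interleaves their solutions at run time.

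## 2 Rewards with Delays

### 2.1 Domains

A *domain* consists of a finite set $S$ of states, a finite set $A$ of actions available at every state, rational transition probabilities $\Pr(s,a,s')$, and a start state $s_0$. As in [BBG96], states are distinct truth assignments to a set of propositions.

The *graph* of the domain has an edge $s\to s'$ if $\Pr(s,a,s')>0$ for some $a$. We assume throughout that the domain is *communicating*, meaning that this graph is strongly connected.

Let $p$ be the period of the graph and $S_0\ni s_0,S_1,\dots,S_{p-1}$ its cyclic classes. We read subscripts modulo $p$, so the state $s_t$ at time $t$ lies in $S_t$. Fix $\ell_0\ge1$ such that, for every $m\ge\ell_0$, each state of $S_t$ has a path of exactly $m$ edges to each state of $S_{t+m}$.

**Definition 2.1** *A domain has a* veto *if $\Pr(s,a,s')=0<\Pr(s,b,s')$ for some states $s,s'$ and actions $a,b$. Otherwise it is* veto-free.

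Let $\delta$ be the least positive transition probability. In a veto-free domain, any given path of $m$ edges from the current state is followed with probability at least $\delta^m$, whatever the agent does.

### 2.2 Past Temporal Logic

PLTL extends propositional logic with $\ominus$ (previously) and $\mathsf S$ (since).

- $\ominus\phi$ holds at time $t$ if $t>0$ and $\phi$ holds at $t-1$.
- $\phi\,\mathsf S\,\psi$ holds at $t$ if $\psi$ holds at some $u\le t$ and $\phi$ holds throughout $(u,t]$.

"Once" is defined by $\mathsf O\phi=\top\,\mathsf S\,\phi$, and "always in the past" is its dual. We write $\ominus^k$ for $k$ applications of $\ominus$. All intervals are intervals of integers.

We use the classical theorem of Kamp, Schützenberger, McNaughton and Papert (see [DG08]). For a set of nonempty finite words, the following are equivalent:

1. It is defined by a PLTL formula, evaluated at the last position.
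2. It is defined by a first-order sentence about the order of positions and their letters.
3. It is regular and its minimal automaton is *counter-free*: for every word $u$ there is an $r\geq1$ such that $u^r$ and $u^{r+1}$ induce the same map on states.

### 2.3 The Planning Problem

A *schema* is a finite list of pairs $\phi_i:r_i$, where $r_i$ is rational and $\phi_i$ is a PLTL formula that may contain operators $\ominus^{k_1},\dots,\ominus^{k_d}$ with symbolic exponents. Given positive integer *delays* $\mathbf k=(k_1,\dots,k_d)$, the reward $R_t$ is the sum of those $r_i$ whose formula holds at time $t$. We assume $r_i\ge0$ and $\sum_i r_i\le1$. This can be arranged by negating formulas and rescaling.

For a discount factor $\beta\in(0,1)$, put $w_t=(1-\beta)\beta^t$. The normalized *value* of a policy is $E\sum_t w_tR_t$. We write $v(\mathbf k,\beta)$ for its supremum over all randomized, history-dependent policies.

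We let $\beta=1$ stand for long-run average reward. The expansion of [BBG96] is a finite MDP, so $v(\mathbf k,1)=\lim_{\beta\to1}v(\mathbf k,\beta)$. The same limit relation holds for the value of any *controller*, by which we mean a randomized finite-state policy [Put94].

We fix the domain, the schema and a tolerance $\varepsilon>0$. The input consists of $\mathbf k$ and a rational $\beta\in(0,1]$, written in binary. A quantity is *bounded* if it has an upper bound that does not depend on this input.

## 3 Encoding Difficult Forms of Behavior

The formula $\ominus^kP$ by itself only postpones the payment for $P$, so it has a Markovian optimal policy. A small change makes the history indispensable.

Consider a domain with propositions $P$ and $Q$. At each step $P$ is set by a fair coin. Independently, the agent chooses a value for $Q$ and obtains it with probability $3/4$. This domain is veto-free.

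**Proposition 3.1** *In this domain the reward $(Q\leftrightarrow\ominus^kP):1$ has optimal average $3/4$. Every controller with average reward at least $5/8$ has at least $e^{k/32}/4$ memory states.*

*Proof.* The first claim is immediate. Suppose that a controller has $m$ memory states. Let $Z$ be the pair of its memory state and the domain state at a time $t\ge k$. For $1\le i\le k$, let $I_i$ be the mutual information between $Z$ and $P_{t-k+i}$. These $k$ bits are independent, so $\sum_i I_i\le\ln(4m)$.

The future depends on these bits only through $Z$. By Pinsker's inequality, $\Pr(Q_{t+i}=P_{t-k+i})\le\frac12+\sqrt{I_i/2}$. The average reward is therefore at most $\frac12+\sqrt{\ln(4m)/(2k)}$, which gives the bound. ∎

Thus a fast planner cannot work by finding a small expansion. It must output a short *program* that uses a large memory. When there is a veto, no fast planner exists at all.

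**Theorem 3.2** *For every communicating domain with a veto, there is a schema with one formula and two delays for which it is NEXPTIME-hard to distinguish $v(\mathbf k,\beta)=0$ from $v(\mathbf k,\beta)\ge0.9$. This holds both when $\beta<1$ is part of the input and when $\beta=1$.*

*Proof.* By [GI13, Theorem 2.2], there is a fixed set of tiles, with horizontal and vertical adjacency constraints and a designated corner tile, for which the following problem is NEXPTIME-complete. Given $N$ in binary, decide whether the $N\times N$ grid can be tiled with the designated tile at all four corners. We may assume $N\ge2$.

*Signals.* Let $\Pr(s,a,s')=0<\Pr(s,b,s')$. We regard each transition out of $s$ as writing a bit, which is 1 if the transition leads to $s'$ and 0 otherwise. A *symbol* is a tile with two optional marks, *end* and *diagonal*. Number the symbols $1,\dots,m$. A *signal* carrying symbol $c$ occurs when the bit just written completes the pattern $1\,0^c\,1$. This is a PLTL property.

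The agent can send any symbol without sending another. Away from $s$ it acts uniformly at random, and so returns to $s$ in bounded expected time. To send $c$ it writes $m+1$ zeros using $a$, tries for a 1 using $b$, writes $c$ zeros, and tries for a 1 again. It starts over if either attempt fails. Between transmissions it plays $a$ at $s$. The expected duration of a transmission is at most an integer constant $\tau$.

*The formula.* The delays are $n$ and $k$. Each signal has an *echo* exactly $n$ steps later. End marks divide the signals into rows. Let $\chi$ assert the following about the history so far.

1. A signal with an end mark occurs now, and the first row ends before time $n$.
2. No signal coincides with an echo. Exactly one echo lies between each signal outside the first row and the preceding signal. We call this echo the signal's *partner*.
3. A signal outside the first row has an end mark iff its partner does, and their tiles are vertically compatible. Consecutive tiles in a row are horizontally compatible. The first and last rows begin and end with the corner tile.
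4. In the first row, exactly the first signal has a diagonal mark. In a later row, a signal has this mark iff it is not first in its row and the partner of the preceding signal has it. The current signal has this mark.
5. The last row begins at a time in $[k,k+n)$.

These are first-order conditions on signals, echoes and the predicates $\ominus^n\top$, $\ominus^k\top$, $\ominus^k\ominus^n\top$. Hence $\chi$ is a fixed PLTL formula with symbolic delays. The schema is $\mathsf O\chi:1$. Given $N$, we set
$$\lambda=20\tau N^2,\qquad n=N^2\lambda,\qquad k=(N-1)n.$$

*If $\chi$ ever holds, a tiling exists.* Let the signals occur at times $t_1<t_2<\cdots$, and let the first row have $M$ signals. No echo precedes $t_M$. So the partner of signal $M+i$ is the echo of signal $i$, and
$$t_{M+i-1}<t_i+n<t_{M+i}.\tag{1}$$
By conditions 3 and 4, there are $M$ rows of length $M$, and they form a valid tiling.

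The last row begins with signal number $1+(M-1)M=M+(M-1)(M-1)$. Iterating the right inequality of (1) from $t_1\ge0$ puts this signal at time at least $(M-1)n$. Iterating the left inequality from $t_M<n$ puts it before $Mn$. Condition 5 now gives $M=N$.

*If a tiling exists, the value is large.* Divide each period $[in,(i+1)n)$ into $N^2$ slots of length $\lambda$, numbered from 0. For $0\le i,j<N$, the agent starts sending the correctly marked tile of row $i$ and column $j$ at the beginning of slot $jN+i$ of period $i$. By Markov's inequality, all $N^2$ signals fall in their slots with probability at least $1-N^2\tau/\lambda=0.95$.

Suppose they do. In period $i+1$, the echo of tile $(i,j)$ lies in slot $jN+i$, and the signal of tile $(i+1,j)$ lies in the next slot. Echoes and signals therefore alternate as required, and $\chi$ holds before time $Nn$. For every $\beta\ge1-1/(20Nn)$, the value is at least $0.95\,\beta^{Nn}\ge0.9$. ∎

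The same formula shows that some tolerance is needed even without a veto.

**Corollary 3.3** *In every communicating domain whose graph is not a single cycle, there is a schema for which deciding whether $v(\mathbf k,\beta)>0$ is NEXPTIME-hard, for each fixed $\beta$.*

*Proof.* Some state $s$ has a successor $s'$ and another successor. Define bits as above. Every bit sequence is written by some path, with bounded time between bits. So the schedule of signals is realized by a path, which has positive probability under random actions. Hence $v>0$ iff a tiling exists. ∎

## 4 Planning without Expansion

We begin with the reward formula $Q\wedge\ominus^kP$. Write the trajectory in rows of length $k$. The dynamics link horizontal neighbors, and the reward links vertical neighbors. Now cut the array into square patches. Few links cross between patches, and the decision problem inside a patch does not involve $k$. The agent can play all the patches of a band concurrently, returning to each one every $k$ steps.

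The general case presents three difficulties. The operator $\mathsf S$ carries information arbitrarily far. Several delays can satisfy arbitrary arithmetic relations, so there may be no array to cut. Finally, one moment can affect all later rewards. For instance, $\mathsf O(P\wedge\ominus^k\neg\ominus\top)$ records forever whether $P$ held at time $k$, and all later patches must agree on this.

### 4.1 Local Rewards

We first show that, in a veto-free domain, the reward almost always depends on boundedly many states. Some of these are at fixed times, and the others are at fixed distances from the present. For $u<0$ we take $s_u$ to be a blank.

**Definition 4.1** *A* local reward *consists of finite sets $T_0,J\subset\mathbb N$, both containing 0, and rewards $\rho_t\in[0,1]$ for $t\ge0$, such that:*

1. *$\rho_t$ is a function of the states $s_u$ with $u\in T_0$ and $u\le t$, and of the states $s_{t-j}$ with $j\in J$.*
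2. *$\mathbb N$ is divided into finitely many intervals, on each of which this function is given by a single table.*

*It has* bounded size *if $|T_0|$, $|J|$, the number of intervals and the sizes of the tables are bounded.*

The elements of $T_0$ and $J$ may be large, even when there are few of them.

**Proposition 4.2** *Fix a veto-free communicating domain, a schema and $\eta>0$. Given $\mathbf k$, one can compute in polynomial time a local reward of bounded size such that $\Pr(\rho_t\ne R_t)\le\eta$ for every $t$ and every policy.*

*Proof. Tracks.* The operator $\ominus^k$ distributes over $\wedge$ and $\mathsf S$, commutes with $\ominus$, and satisfies $\ominus^k\neg\phi\equiv\ominus^k\top\wedge\neg\ominus^k\phi$. We can therefore push all symbolic delays down to the atoms. This gives offsets $0=o_0<o_1<\dots<o_e$, with $e$ bounded, and a list $\Psi$ of ordinary PLTL formulas that compute $R_t$ from the word $X_0\cdots X_t$, where
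$$X_t=(s_{t-o_0},\dots,s_{t-o_e}).$$
We call the coordinates of these letters *tracks*.

Below we define a number $B$ from $\Psi$, the number of tracks, the domain and $\eta$. If two offsets $o<o'$ differ by at most $2B$, we delete track $o'$. Its atoms are expressed by applying $o'-o$ ordinary $\ominus$ operators to track $o$. We then recompute $B$ and repeat. There are at most $e$ rounds, so $\Psi$ and $B$ remain bounded. We may thus assume that the offsets are more than $2B$ apart.

*Resets.* Take the product of the minimal automata of the formulas in $\Psi$. It is counter-free, and its state $q_t$ after reading $X_0\cdots X_t$ determines $R_t$.

*Epoch* $i$ is the interval $[o_i,o_{i+1})$, where $o_{e+1}=\infty$. During this epoch, exactly the tracks $0,\dots,i$ are non-blank. Fix a letter $c_i$ whose track $j$ lies in $S_{-o_j}$ for $j\le i$ and is blank for $j>i$. A *loop* is a nonempty word $u$ ending in $c_i$ such that $c_iu$ spells a path of the graph on each track $j\le i$ and is blank on the others. Loops exist, are closed under concatenation, and have lengths divisible by $p$.

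Choose a loop whose map on automaton states has the smallest possible image. Let $z_i$ be a power of this loop whose map is idempotent, and let $I$ be the image of $z_i$. For any loop $u$, the word $uz_i$ maps $I$ into $I$. It does so injectively, since otherwise $z_iuz_i$ would have a smaller image. By counter-freeness, this permutation of $I$ is the identity.

A *reset* is an occurrence of $c_iz_i$ in epoch $i$. Suppose two resets of this epoch end at times $t<t'$. Then $q_t,q_{t'}\in I$, and $u=X_{t+1}\cdots X_{t'}$ is a loop. Hence
$$q_{t'}=q_{t'}z_i=q_tuz_i=q_t.$$
So all resets of an epoch leave the automaton in the same state, which we call the epoch's *mode*. The mode may depend on the trajectory.

*Resets are frequent.* Let $\ell$ be a multiple of $p$ with $\ell\ge\ell_0+|z_i|$ for all $i$. Any $B$ consecutive times in epoch $i$ contain at least $\lfloor B/\ell\rfloor-1$ intervals of the form $[a\ell,(a+1)\ell]$. For each such interval and each $j\le i$, consider the event that track $j$ spells its component of $c_iz_i$ at the end of the interval.

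This event concerns the states at the times in $(a\ell-o_j,(a+1)\ell-o_j]$. The state at time $a\ell-o_j$ lies in $S_{-o_j}$, so some path of $\ell$ edges from it realizes the event. The event therefore has probability at least $\delta^\ell$, given any history up to that time.

These sets of times are pairwise disjoint, because the offsets are far apart. Taken in chronological order, the events stochastically dominate independent events of probability $\delta^\ell$. The $B$ times thus contain no reset with probability at most
$$\bigl(1-\delta^{\ell(e+1)}\bigr)^{\lfloor B/\ell\rfloor-1}.$$
We choose $B$ to make this at most $\eta/(2e+2)$ for all possible residues of the offsets modulo $p$.

*The local reward.* Call $[o_i-B,o_i+B)\cap\mathbb N$ the $i$th *border*. We try to compute $q_t$ as follows.

- On $[0,B)$, run the automaton from its initial state. A reset there reveals the mode of epoch 0.
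- For $i\ge1$, find a reset in $[o_i-B,o_i)$ and run the automaton from the end of that reset, starting in the mode of epoch $i-1$. This gives $q_t$ on $[o_i,o_i+B)$. A reset there reveals the mode of epoch $i$.
- For any later $t$ in epoch $i$, find a reset in $(t-B,t]$ and run the automaton from its end, starting in the mode of epoch $i$.

Let $\rho_t$ be the resulting reward, or 0 if a required reset is missing. At most $2e+2$ resets are required, so $\Pr(\rho_t\ne R_t)\le\eta$.

Let $T_0$ consist of the nonnegative numbers $u-o_j$ with $u$ in a border and $j\le e$. Let $J=\{o_j+b: j\le e,\ 0\le b<B\}$. The procedure reads no letter after $X_t$, and it is the same for all $t\ge o_i+B$ in epoch $i$. So it defines a local reward of bounded size. ∎

### 4.2 Decomposition into Blocks

Fix $\eta\in(0,1)$ and a local reward of bounded size, and let $\beta<1$. In this subsection the domain need only be communicating.

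Under uniformly random actions, the process moves from any state of $S_t$ to any given state of $S_{t+\ell_0}$ in $\ell_0$ steps with probability at least some $\gamma>0$. Choose $h$ so that
$$(|T_0|+|J|)(1-\gamma)^{\lfloor h/\ell_0\rfloor}\le\eta.\tag{2}$$
We add a margin of $h$ steps before every time that the reward reads:
$$T=(T_0-[0,h])\cap\mathbb N,\qquad J'=J+[0,h].$$

The role of a square patch is played by a set that is almost invariant under the shifts in $J'$, that is, a Følner set. With $L=\lceil2|J'|/\eta\rceil$, put
$$F=\Bigl\{\sum_{j\in J'}a_jj: 0\le a_j<L\Bigr\},\qquad F^\circ=\bigcap_{j\in J'}(F+j),\qquad K=\Bigl|\bigcup_{j\in J'}(F+j)\Bigr|.$$
For nonzero $j\in J'$, every maximal arithmetic progression in $F$ with difference $j$ has at least $L$ terms. So the symmetric difference of $F$ and $F+j$ has at most $2|F|/L$ elements. Since $0\in J'$, we obtain
$$(1-\eta)K\le|F^\circ|\le|F|\le K.\tag{3}$$
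All these sets have bounded size, whatever relations hold among the delays.

We now define small decision problems in which the agent may skip over the times that do not concern it.

**Definition 4.3** *An* anchor strategy *$\sigma$ generates states at the times in $T$, in increasing order, beginning with $s_0$. At a time $t>0$ with $t-1\in T$, it chooses an action, and the state is drawn from the dynamics. If $t-1\notin T$, it chooses any state in $S_t$. Each choice is a function of the earlier states at times in $T$, defined for all such sequences. Let $\Gamma$ be the set of anchor strategies.*

*For $x\in\mathbb Z$,* block $x$ *is the following decision problem on the times $W_x=T\cup((x+F)\cap\mathbb N)$. The states at times in $T$ are generated by $\sigma$. At any other $t\in W_x$, a player who sees the earlier states of $W_x$ chooses an action if $t-1\in W_x$, and chooses any state in $S_t$ otherwise. The payoff is*
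$$\frac1K\sum_{t\in(x+F^\circ)\cap\mathbb N}w_t\rho_t.$$
*Let $U_x(\sigma)$ be the optimal expected payoff, and put $v^*=\max_{\sigma\in\Gamma}\sum_xU_x(\sigma)$.*

The payoff is well defined, because $t\in x+F^\circ$ implies $t-J'\subseteq x+F$. The set $\Gamma$ has bounded size. Each time $t$ is paid in exactly $|F^\circ|$ blocks, so $v^*\le1$.

We first show that no policy does much better than $v^*$. The difficulty is that a real policy can base its choices at the times in $T$ on the entire history, whereas $\sigma$ cannot.

**Proposition 4.4** *Every policy satisfies*
$$E\sum_tw_t\rho_t\le v^*+\eta+|T||F|\sqrt{|\Gamma|(1-\beta)}.$$

*Proof.* Run the policy. For each block $x$, take its optimal expected payoff when the states on $W_x\cap[0,t]$ are the real ones and $\sigma$ generates the anchor states after time $t$. Let $M_t^\sigma$ be the sum of these quantities over $x$, and let $M_t=\max_\sigma M_t^\sigma$.

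Then $M_0=v^*$. Since $\rho_u$ is determined by time $u$, the sequence $M_t$ converges uniformly to $(|F^\circ|/K)\sum_uw_u\rho_u$. By (3), this limit is at least $\sum_uw_u\rho_u-\eta$. It remains to bound the growth of $EM_t$.

Suppose $t\in T$ and $t>0$. Fix the history through $t-1$ and the action that the policy takes next. For each $s'\in S_t$, choose a strategy that attains $M_t$ when $s_t=s'$. These strategies matter on disjoint sets of anchor histories, so they combine into a single $\sigma$. At time $t$, let $\sigma$ take the policy's action if $t-1\in T$, and choose the best $s'$ otherwise. No block player moves at time $t$. Hence the conditional expectation of $M_t$ is at most $M_{t-1}^\sigma\le M_{t-1}$.

Suppose $t\notin T$, and fix $\sigma$. Write $E_{t-1}$ for expectation given the history through $t-1$. A block with $t\in W_x$ can either take the policy's action or choose the state outright. The other blocks are unaffected. So $E_{t-1}M_t^\sigma\le M_{t-1}^\sigma$.

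Only $|F|$ blocks involve $s_t$. In each of them, the payoff from time $t$ onward lies in $[0,w_t]$. The martingale difference $D_t^\sigma=M_t^\sigma-E_{t-1}M_t^\sigma$ therefore satisfies $|D_t^\sigma|\le|F|w_t$.

If $(u,u']$ is disjoint from $T$, it follows that $M_{u'}\le M_u+\max_\sigma\bigl|\sum_{u<t\le u'}D_t^\sigma\bigr|$. Martingale differences are orthogonal, so the expectation of this maximum is at most
$$\Bigl(\sum_{\sigma\in\Gamma}\sum_{u<t\le u'}E(D_t^\sigma)^2\Bigr)^{1/2}\le|F|\sqrt{|\Gamma|(1-\beta)}.$$
The set $\mathbb N\setminus T$ is a union of at most $|T|$ intervals. Summing over them proves the claim. ∎

Conversely, fix an anchor strategy and a strategy for each block, with expected payoffs $u_x$. The *interleaving controller* simulates all the blocks, using one shared simulation of the anchor.

Each block receives an independent priority, uniform in $\{1,\dots,\lceil K^2/\eta\rceil\}$. The *leader* at time $t$ is the anchor if $t\in T$. Otherwise it is the block of highest priority among those with $t\in x+F$, with ties broken by index. The step from $t-1$ to $t$ is made as follows.

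- If the leader's move is an action, and its state at $t-1$ equals the real state, the controller performs that action. The real outcome becomes the leader's next state.
- Otherwise the controller performs a uniformly random action.

All remaining simulated transitions are drawn with private coins.

**Proposition 4.5** *The interleaving controller satisfies*
$$E\sum_tw_t\rho_t\ge\sum_xu_x-2\eta-|T||J'|(1-\beta).$$

*Proof.* Given the priorities and the entire past, each simulated transition has its correct distribution. So each simulated block, together with the anchor, is distributed as in Definition 4.3 and is independent of the priorities. Let $\rho_t^x$ be the reward at time $t$ in simulated block $x$.

Condition on the priorities, and suppose that the leader is the same throughout an interval $[u-h,u]\subset\mathbb N$. Its moves after time $u-h$ are then all actions. Once the real state equals the leader's state, the two agree through time $u$. Until then they evolve independently, with the real actions uniformly random. They therefore meet within each successive $\ell_0$ steps with probability at least $\gamma$. So they disagree at time $u$ with probability at most $(1-\gamma)^{\lfloor h/\ell_0\rfloor}$.

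This bound applies to every $u\in T_0$ with $u\ge h$. For $u\in T_0$ with $u<h$, the real and anchor states agree from the start.

Call $t$ *ordinary* if $t-J'$ is disjoint from $T$. At most $|T||J'|$ times are not ordinary. Let $t$ be ordinary, and let $j\in J$ with $j\le t$. Since $0\in T$, the interval $[t-j-h,t-j]$ lies in $\mathbb N\setminus T$.

Exactly $K$ of the sets $x+F$ meet $t-J'$. Let $G_x$ be the event that block $x$ has strictly the highest priority among these $K$ blocks. The events $G_x$ are disjoint. Ties have probability at most $\eta$, so by symmetry $\Pr(G_x)\ge(1-\eta)/K$.

If $t\in x+F^\circ$ and $G_x$ occurs, block $x$ leads throughout each of the intervals just described. By (2), all arguments of $\rho_t$ then agree with those of $\rho_t^x$, with conditional probability at least $1-\eta$. Consequently
$$E\rho_t\ge\frac{1-\eta}{K}\sum_{x:\,t\in x+F^\circ}E\rho_t^x-\eta.$$
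Multiply by $w_t$ and sum over the ordinary times. The claim follows because $\sum_xu_x\le1$ and each omitted time has weight at most $1-\beta$. ∎

### 4.3 The Algorithm

There are infinitely many blocks, but only boundedly many kinds. Figure 1 shows how the pieces fit together.

> **Phase I** Localize. Set $\eta=\varepsilon/9$ and compute the local reward of Proposition 4.2.
>
> **Phase II** Form the blocks. Compute $T$, $F$ and $\Gamma$. If either of the terms involving $1-\beta$ in Propositions 4.4 and 4.5 exceeds $\eta$, solve a truncated problem directly and stop.
>
> **Phase III** Solve. Group the blocks into classes. For each $\sigma\in\Gamma$, solve one decision tree per class. Return the best total and the corresponding interleaving controller.

Figure 1: Algorithm for Planning with Long Delays

**Theorem 4.6** *Fix a veto-free communicating domain, a schema and $\varepsilon\in(0,1)$. Given $\mathbf k$ and a rational $\beta\in(0,1]$ in binary, one can compute in polynomial time*

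1. *a number within $\varepsilon$ of $v(\mathbf k,\beta)$, and*
2. *a program for a controller whose value is at least $v(\mathbf k,\beta)-\varepsilon$.*

*The controller uses $O(\max_ik_i)$ bits of memory and updates a bounded number of records at each step.*

*Proof.* Suppose the algorithm stops in Phase II. Then $1/(1-\beta)$ is bounded, so $\beta^H\le\varepsilon$ for some bounded $H$. Backward induction over the histories of length $H$ gives both outputs.

Otherwise, suppose first that $\beta<1$. Only blocks with $x\ge-\max F$ matter. Apart from its weights, the decision tree of block $x$ is determined by $x\bmod p$ and by boundedly many comparisons. These compare the numbers $x+f$, for $f\in F$, with the elements of $T\cup(T+1)$ and with the endpoints of the intervals in Definition 4.1.

The blocks thus fall into boundedly many classes $\{a,a+p,\dots,b-p\}$, where $b$ may be infinite. Within a class the trees coincide, and the payoffs are proportional to $\beta^x$. So one strategy is optimal for the whole class. The sum of the values $U_x(\sigma)$ over the class is the optimum of this tree when each paid position $f$ is given the weight
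$$\sum_xw_{x+f}=\frac{\beta^{a+f}-\beta^{b+f}}{1+\beta+\dots+\beta^{p-1}},\qquad\text{with }\beta^\infty=0.\tag{4}$$

Repeated squaring with rounding computes these boundedly many weights in polynomial time, with total error less than $\eta$. We then enumerate $\Gamma$ and apply backward induction to each tree. This gives an estimate $\tilde v$ with $|\tilde v-v^*|\le\eta$, and strategies with $\sum_xu_x\ge v^*-2\eta$.

By Propositions 4.2 and 4.4, $v\le v^*+3\eta$. By Propositions 4.2 and 4.5, the controller has value at least $v^*-6\eta$. It is therefore within $9\eta=\varepsilon$ of optimal, and $|\tilde v-v|\le7\eta$.

The anchor and each block need one record of bounded size. Block $x$ is needed only during $[x,x+\max F]$, so a circular buffer of $\max F+1=O(\max_ik_i)$ records suffices. A step updates the anchor or at most $|F|$ blocks. The clock is needed up to a time $O(\max_ik_i)$, and only modulo $p$ afterwards. The controller is thus finite-state.

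For $\beta=1$, use the limits of the weights (4). These are 0 for a finite class and $1/p$ for an infinite one. They are accurate enough for all $\beta$ close to 1, so the same estimate and controller satisfy the bounds for all such $\beta$. Now let $\beta\to1$. ∎

Since $\mathrm P\ne\mathrm{NEXPTIME}$, Theorems 3.2 and 4.6 give the classification.

**Corollary 4.7** *A communicating domain is veto-free if and only if, for every schema and every $\varepsilon>0$, the value $v(\mathbf k,\beta)$ can be approximated within $\varepsilon$ in polynomial time.*

### 4.4 Further Consequences

The absence of vetoes was used only in Phase I. If the schema has no temporal operators other than $\ominus$ and its powers, then $R_t$ is already a local reward of bounded size, with $T_0=\{0\}$. For such schemas, Theorem 4.6 holds in *every* communicating domain. Hardness of approximation therefore requires all three ingredients of Theorem 3.2: long delays, the operator $\mathsf S$, and a veto.

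The periodic goals and bounded responses of [BBG96, Section 3] use $\ominus^{\le k}\psi$, meaning that $\psi$ held within the last $k$ steps. There $\psi$ is propositional, and the operator is outside the scope of $\mathsf S$. Theorem 4.6 extends to such occurrences, with $k$ in binary. If $\psi$ holds at no state, the formula is false. Otherwise, in a veto-free domain, the probability that $\psi$ fails at $B$ given consecutive times tends to 0 as $B$ grows, uniformly over policies. So for a suitable bounded $B$, replacing $k$ by $\min(k,B)$ changes every value by as little as we wish.

Finally, a single long delay matters only through the discounting that accumulates over it.

**Corollary 4.8** *Fix a veto-free communicating domain of period 1, and a schema with one symbolic delay $k$. For each $\kappa\in[0,1]$, the value $v(k,\beta)$ has a limit as $k\to\infty$ and $\beta\to1$ with $\beta^k\to\kappa$. In particular, the optimal average reward converges as $k\to\infty$.*

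*Proof.* Fix $\eta$. For large $k$ no tracks are merged. All offsets, elements of $T$ and $F$, and finite class endpoints then have the form $ak+b$, for fixed pairs of integers $(a,b)$. Their order is the lexicographic order of these pairs. So the trees of Phase III do not depend on $k$, and their weights (4) converge. Hence $v^*$ converges, where at $\beta=1$ we define it by the limiting weights. Eventually $|v-v^*|\le6\eta$, and $\eta$ was arbitrary. ∎

## 5 Concluding Remarks

The size of an expansion measures how much history the reward depends on. It can greatly overstate the cost of planning. In a veto-free communicating domain, a good controller may need $2^{\Omega(k)}$ states, and yet for a fixed schema and tolerance it can be found in time polynomial in $\log k$. A single veto removes this guarantee.

Several questions remain. Merging tracks in Phase I gives a bound that is a tower of exponentials in the size of the schema, and we have not determined the best dependence on the schema or on $\varepsilon$. Our classification also leaves out domains that are not communicating. There an agent can make irreversible moves at times of its own choosing, so the anchor times cannot be fixed in advance. Finally, we have not treated $\ominus^{\le k}$ with a binary bound when it is nested freely among the other operators.
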